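# Ties among global minimizers and the uniqueness of local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider families of minimization problems which are affine in the data, have compact level sets, and in which each feasible point is the only solution for some data depending continuously on that point. We prove that all local minimizers are global, for all data, if and only if no data yield exactly two global minimizers. For least squares over any closed subset of $\mathbb R^m$ this is also equivalent to the unbiasedness of Stein's risk estimate. Both results come from one integer, which measures the connectivity of the level sets. It is infinite exactly when any two feasible points are joined by a curve along which all the objectives are strictly convex.

## 1. Introduction

We study the problems

$$\min f_y(x)=c(x)-\langle\varphi(x),y\rangle\quad\text{subject to } x\in F,\tag{1.1}$$

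indexed by the data $y$. Least squares and maximum likelihood have this form. A local minimizer is *spurious* if it is not global, and we ask which families never have one.

Mäkeläinen, Schmidt and Styan [15] and Orme and Ruud [19] prove that likelihoods are unimodal by checking that the Hessian is definite at all critical points. Mascarenhas [16] traced uniqueness to the connectedness of the level sets. He showed that, under linear independence of the active constraints, KKT points with two negative eigenvalues cannot change it. These criteria treat one objective at a time and inspect all its critical points. Statisticians, however, want the conclusion for every sample. We show that this stronger question depends only on the *global* minimizers.

**Definition 1.1** *Let $F$ be a nonempty metric space and $D$ an open convex subset of a separable Banach space $E$. Let $c:F\to\mathbb R$ and $\varphi:F\to E^*$ be norm continuous. The functions $f_y$, $y\in D$, form a Consistent Family if*

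*(i) the sets $\{f_y\le a\}$ are compact for all $y\in D$ and $a\in\mathbb R$;*

*(ii) there is a continuous $\tau:F\to D$ such that $x$ is the only global minimizer of $f_{\tau(x)}$.* □

One may think of $\tau(x)$ as the noiseless data generated by $x$.

**Definition 1.2** *Let $M(y)$ be the set of global minimizers of $f_y$, and $\dim M(y)$ the dimension of the affine hull of $\varphi(M(y))$. We call $y$ a Tie if $M(y)$ has more than one point, and write $T$ for the set of Ties. The Tie Number is $j=\inf_{y\in T}\dim M(y)$, with $\inf\emptyset=\infty$.* □

Each $x\in M(y)$ is the only maximizer of $\langle\varphi(\cdot),\tau(x)-y\rangle$ on $M(y)$. Therefore

$$\varphi\text{ maps }M(y)\text{ bijectively onto the extreme points of }\operatorname{conv}\varphi(M(y)).\tag{1.2}$$

In particular $j\ge1$, and $j=1$ means that some $M(y)$ has exactly two points.

**Theorem 1.1** *For a Consistent Family the following are equivalent:*

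*(i) no $f_y$ has a spurious local minimizer;*

*(ii) all the sets $\{f_y<a\}$ are connected;*

*(iii) no $f_y$ has exactly two global minimizers, that is, $j\ge2$.* □

Least squares over a closed set $F\subset\mathbb R^m$ is the Consistent Family with $D=\mathbb R^m$, $c(x)=|x|^2/2$ and $\varphi(x)=\tau(x)=x$. The estimator $\operatorname{pr}(y)\in M(y)$ is unique and differentiable almost everywhere. We write $\mathcal H^s$ for Hausdorff measure.

**Theorem 1.2** *For a nonempty closed set $F\subset\mathbb R^m$ the following are equivalent:*

*(i) for every $y$, every local minimizer of $|x-y|$ on $F$ is global;*

*(ii) $\mathcal H^{m-1}(T)=0$;*

*(iii) $\operatorname{pr}$ belongs to the Sobolev space $W^{1,1}_{\rm loc}$;*

*(iv) Stein's identity $\sum_i\operatorname{cov}(Y_i,\operatorname{pr}_i(Y))=\sigma^2\,\mathbb E\operatorname{div}\operatorname{pr}(Y)$ holds for one, or equivalently for every, $Y\sim N(\xi,\sigma^2I)$ with $\sigma>0$.* □

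Item (iv) says that Stein's risk estimate [22] is unbiased. Hansen and Sokol [11] expressed its bias through a singular measure, which vanishes for convex sets and for spheres of positive dimension. Theorem 1.2 identifies all closed sets for which it vanishes.

These theorems only distinguish $j=1$ from $j\ge2$. We prove that a finite $j$ equals each of the following numbers.

| Number | Setting |
|---|---|
| One plus the least dimension of a sphere which cannot be contracted in some level set | Any Consistent Family |
| The Hausdorff codimension of $T$ | Finite dimensional data |
| One plus the least index of a KKT point which is not a global minimizer | Smooth families as in definition 4.1 |
| The least $q\ge1$ with $\operatorname{pr}\notin W^{1,q}_{\rm loc}$ | Least squares |

The case $j=\infty$ is a form of hidden convexity. All these statements concern the whole family, not a single instance. Condition (ii) in definition 1.1 cannot be omitted, as one sees by taking $\varphi=0$.

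Several parts of this picture have precedents. Connectedness of all level sets is the two-piece property of Banchoff [4], and lemma 6.5 adapts the top-set argument by which Kuiper found spheres in taut sets [13]. Vlasov [24] related connected sets of nearest points to connected intersections with balls. The increasing paths of Larman and Rogers [14] are a counterpart of (iii) ⇒ (ii) in theorem 1.1 for convex bodies.

The upper bound on the size of $T$ is due to Anderson and Klee [2] and Zajíček [26]. For distance functions, lower bounds appear in [1], [17] and, for definable sets, in [5]. In particular, the equivalence of $j=1$ and $\mathcal H^{m-1}(T)>0$ for least squares follows from Miura and Tanaka [17]. Fissler and Ziegel [9], using an argument of Nau [18], exclude spurious minimizers when the global minimizer is always unique and varies continuously. We combine their argument with general position. To our knowledge, the equivalence with Stein's identity, the identification of $j$ with the connectivity, the index and the Sobolev exponent, and the convex curves of section 5 are new.

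Section 2 treats least squares and section 3 general Consistent Families. Section 4 is about smooth constraints, and section 5 about families without Ties and likelihoods. The proofs are collected in section 6.

## 2. Least squares in $\mathbb R^m$

In this section $F\subset\mathbb R^m$ is nonempty and closed. By the Bunt–Motzkin theorem, $j=\infty$ exactly when $F$ is convex. Otherwise $j\le m$. A nonempty space is *$k$-connected* if every continuous map from a sphere $S^i$, $0\le i\le k$, into it extends to the ball $B^{i+1}$.

**Theorem 2.1** *If $F$ is closed and not convex then:*

*(a) $T$ has Hausdorff dimension $m-j$, and $\mathcal H^{m-j}(T)>0$;*

*(b) for some $y$ the set $M(y)$ is a round sphere of dimension $j-1$;*

*(c) for $1\le q<\infty$, we have $\operatorname{pr}\in W^{1,q}_{\rm loc}$ if and only if $q<j$.* □

Demidenko [7] stressed that multiple local minimizers are the rule in nonlinear regression. Item (b) shows how special the exceptions are.

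**Corollary 2.1** *If a closed set is not convex and contains no round circle, then least squares over it has spurious local minimizers for some data, and Stein's identity fails.* □

*Example 2.1* Let $F$ be the real $n\times n'$ matrices of rank at most $r$, with $1\le r<\min\{n,n'\}$. By the Eckart–Young theorem, $y$ is a Tie when its singular values satisfy $\sigma_r=\sigma_{r+1}>0$. Rotating the two singular pairs gives a circle of minimizers, which is all of $M(y)$ if no third singular value equals $\sigma_r$. Thus $j=2$. The absence of spurious minimizers [3] and the validity of Stein's formula [10] for this problem are therefore the same fact. □

*Example 2.2* Let $F=\{(u,|u|^2):u\in\mathbb R^k\}$ and $y=(b,s)$. Minimizing over the direction of $u$ leaves the strictly convex function $t-2|b|\sqrt t+(t-s)^2$ of $t=|u|^2$. The Ties are the points with $b=0$ and $s>1/2$, and $j=k$. So every finite Tie Number occurs for a smooth model parametrized by a Euclidean space. □

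Item (c) rests on a stability estimate. The function $V(y)=-\min f_y$ is convex and $M(y)\subset\partial V(y)$. By Alexandrov's theorem [23, theorem 14.25], almost every $z$ is *regular*, in the following sense: $M(z)$ is a single point, and there is a symmetric positive semidefinite matrix $A=A(z)$ such that, as $b\to0$,

$$w=\operatorname{pr}(z)+Ab+o(|b|)\quad\text{uniformly for }w\in M(z+b),\tag{2.1}$$

$$V(z+b)=V(z)+\langle \operatorname{pr}(z),b\rangle+\tfrac12\langle Ab,b\rangle+o(|b|^2).\tag{2.2}$$

We call $\lambda(z)=\max\{1,\|A(z)\|\}$ the condition number at $z$.

**Theorem 2.2** *Suppose $j\ge2$. If $z$ is regular then*

$$|w-\operatorname{pr}(z)|\le2\lambda(z)\,|y-z|\quad\text{for all }y\in\mathbb R^m\text{ and }w\in M(y).\tag{2.3}$$

*If also $j<\infty$ and $Z$ is uniformly distributed in a ball centered at a point of $F$, then*

$$\operatorname{Prob}\{\lambda(Z)\ge\Lambda\}\le11\,(2m/\Lambda)^j\quad\text{for all }\Lambda>0.\tag{2.4}$$ □

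Thus, without spurious minimizers, the infinitesimal condition number controls perturbations of every size, as in the Davis–Kahan theorem for eigenspaces [6]. The unit sphere, with $y=0$, shows that the factor 2 is optimal. The bound (2.4) is of the type Demmel [8] proved for algebraic problems, but its constant does not depend on $F$. Both estimates follow from the next lemma.

**Lemma 2.1** *Suppose $j\ge2$. Let $z$ be regular, $x=\operatorname{pr}(z)$, $\theta>1$ and $y_\theta=(\theta z-x)/(\theta-1)$. Then $x\in M(y_\theta)$ if and only if $\theta\ge\lambda(z)$. If $\lambda(z)>1$, it is an eigenvalue of $A(z)$ of multiplicity at least $j-1$.* □

In geometric language, $x$ stays optimal along its normal ray exactly until the first focal point. That it cannot stay optimal longer is known for all closed sets, see [21]. The converse has a smooth relative in Warner's work on cut loci [25].

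## 3. The Tie Number in Banach Spaces

The following notion replaces codimension in infinite dimensional spaces.

**Definition 3.1** *A set $\Gamma\subset E$ is $k$-thin if there are a $k$-dimensional subspace $L$ and a constant $C$ such that $\|y-y'\|\le C\operatorname{dist}(y-y',L)$ for all $y,y'\in\Gamma$.* □

The closure of a $k$-thin set is $k$-thin. In $\mathbb R^m$ such a set is a Lipschitz graph over a subset of $L^\perp$.

**Theorem 3.1** *In a Consistent Family every nonempty set $\{f_y<a\}$ is $k$-connected for all integers $k\le j-2$. If $j<\infty$ then:*

*(a) some nonempty set $\{f_y<a\}$ is not $(j-1)$-connected;*

*(b) if $\dim M(y)=j$, then $\varphi$ maps $M(y)$ homeomorphically onto the relative boundary of a $j$-dimensional compact convex set;*

*(c) $T$ is a countable union of $j$-thin sets, and $\mathcal H^{m-j}(T)>0$ if $E=\mathbb R^m$.* □

When $j\ge2$, the local minimizer is therefore unique outside countably many 2-thin sets. In the terminology of [16], there are no Connection Points, Bridges or Terraces, and uniqueness can only fail through a Plateau at the lowest level.

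The absence of spurious minimizers also comes with a rate. Put

$$\Delta(x,w)=f_{\tau(x)}(w)-f_{\tau(x)}(x).$$

This is $|x-w|^2/2$ for least squares and the Kullback–Leibler divergence for likelihoods. The sets $\{w:\Delta(x,w)\le\delta\}$ are compact neighborhoods of $x$ which shrink to $x$ as $\delta\downarrow0$.

**Theorem 3.2** *Consider a Consistent Family with $j\ge2$. If $f_y(z)<f_y(x)$ and $0<\theta\le1$, then there is $w\in F$ with*

$$\Delta(x,w)=\theta\Delta(x,z)\quad\text{and}\quad f_y(w)\le(1-\theta)f_y(x)+\theta f_y(z).\tag{3.1}$$

*Moreover, let $z\in M(y)$, let $R$ bound $\Delta(\cdot,z)$ on $\{f_y\le f_y(x_0)\}$, and let $0<\delta\le R$. If each $x_{k+1}$ minimizes $f_y$ on $\{w:\Delta(x_k,w)\le\delta\}$, then*

$$f_y(x_k)-f_y(z)\le(1-\delta/R)^k\,(f_y(x_0)-f_y(z)).$$ □

For least squares, each exact trust region step of radius $r\le2|x_0-y|$ multiplies the gap by at most $1-r^2/(4|x_0-y|^2)$. This factor depends neither on the set nor on the dimension. It bounds the number of subproblems, not the cost of solving them.

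To detect negative curvature without derivatives we use Brouwer's degree.

**Definition 3.2** *A point $x\in F$ is an $i$-Saddle of $f$ if there are a neighborhood $N$ of $x$ and a continuous $\pi:N\to\mathbb R^i$ such that*

*(i) $f(w)>f(x)$ whenever $w\in N\setminus\{x\}$ and $\pi(w)=0$;*

*(ii) if $i\ge1$, every neighborhood of $x$ contains the image of a continuous $\sigma:B^i\to N$ with $f\circ\sigma<f(x)$ on $\partial B^i$ and $\deg(\pi\circ\sigma,\operatorname{int}B^i,0)\ne0$.* □

**Lemma 3.1** *In a Consistent Family, if $x\notin M(y)$ is an $i$-Saddle of $f_y$ then $i\ge j-1$.* □

## 4. The index of KKT points

**Definition 4.1** *A Consistent Family is Smooth if $F=\{x\in O: h(x)=0,\ g(x)\le0\}$ for an open set $O\subset\mathbb R^n$, the finitely many constraints and the maps $c$ and $\varphi$ are $C^\infty$ on $O$, and at each $x\in F$:*

*(i) the gradients of the active constraints are linearly independent;*

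*(ii) the map $y\mapsto\nabla f_y(x)$ takes $E$ onto $\mathbb R^n$;*

*(iii) for $y=\tau(x)$ we have $\nabla f_y(x)=0$, and $I(x)=\nabla^2f_y(x)$ is positive definite.* □

For least squares (ii) and (iii) are automatic. For likelihoods $I(x)$ is the Fisher information.

At a KKT point, let $H$ be the Hessian of the Lagrangian restricted to the subspace orthogonal to the active gradients. The *index* of the point is the number of negative eigenvalues of $H$.

**Theorem 4.1** *Consider a Smooth Family. Let $x\notin M(y)$ be a KKT point of $f_y$, let $z\in M(y)$, and put $\kappa=(f_y(x)-f_y(z))/\Delta(x,z)$. Then $j<\infty$, and $H\le-\kappa I(x)$ on a subspace of dimension $j-1$.*

*Conversely, if $j<\infty$ then some $f_y$ has a KKT point outside $M(y)$ of index exactly $j-1$.* □

The constant $\kappa$ is attained for least squares on a sphere. The theorem tells us the exact range of the known tests.

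**Corollary 4.1** *Consider the KKT points of all members of a Smooth Family.*

*(a) All those with $H$ positive semidefinite are global minimizers if and only if $j\ge2$.*

*(b) All those which are not global minimizers have index at least two if and only if $j\ge3$.*

*(c) All are global minimizers if and only if $j=\infty$. In this case $H$ is always positive definite.* □

Item (b) is the test in theorem 2.4 of [16], and the conclusion of (c) is the hypothesis of [15].

## 5. Families without Ties

Strict convexity implies uniqueness. For Consistent Families there is a converse.

**Theorem 5.1** *For a Consistent Family the following are equivalent:*

*(i) $j=\infty$;*

*(ii) there are no Ties;*

*(iii) every $f_y$ has a unique local minimizer;*

*(iv) any two distinct points of $F$ are joined by a continuous $\gamma:[0,1]\to F$ such that $f_y\circ\gamma$ is strictly convex for all $y\in D$.* □

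We now apply our results to likelihoods. Let $\mu$ be a probability measure with full support on a compact metric space $\Omega$. Let $x\mapsto p_x$ be a continuous injective map from $F$ to $C(\Omega)$ whose values are positive probability densities. Take $E=C(\Omega)$, let $D$ consist of the positive functions, and put

$$f_q(x)=-\int q\log p_x\,d\mu.$$

We assume that the sets $\{f_q\le a\}$ are compact, which is automatic if $F$ is compact. By Gibbs' inequality the family is Consistent, with $\tau(x)=p_x$.

**Theorem 5.2** *Under these assumptions exactly one of the following holds.*

*(a) $j=1$. There is a density $q\in D$ such that, almost surely, the likelihood of the first $n$ independent draws from $q$ has a spurious local maximizer for all large $n$.*

*(b) $2\le j<\infty$. No finite sample has a spurious local maximizer, and $F$ contains a topological $(j-1)$-sphere on which the functions $\log p_x$ span a $j$-dimensional affine space.*

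*(c) $j=\infty$. No finite sample has a spurious local maximizer, and any two parameters are joined by a curve along which $\log p_x(\omega)$ is concave for every $\omega\in\Omega$.* □

So, among these models, one without spurious maximizers is log-concave along curves or contains a curved exponential family indexed by a sphere. The von Mises model with known concentration is in case (b). The Cauchy location-scale model, viewed on the circle $\mathbb R\cup\{\infty\}$, is in case (c), and one can take hyperbolic geodesics as the curves.

## 6. Proofs

We first state five auxiliary lemmas, valid for every Consistent Family, with $V(y)=-\min f_y$. They are proved in subsection 6.3, which does not depend on the other subsections.

**Lemma 6.1** *$V$ is continuous. If $y_n\to y\in D$ and $f_{y_n}(x_n)$ is bounded above, then $x_n$ has a convergent subsequence. If $x_n\in M(y_n)$, its cluster points lie in $M(y)$. Hence $\{y:M(y)\subset U\}$ is open when $U$ is open, and $M$ is a continuous function on $D\setminus T$.* □

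**Lemma 6.2** *For $k\ge1$, the set $\{y:\dim M(y)\ge k\}$ is a countable union of $k$-thin sets $\Gamma$. The subspace $L$ of each $\Gamma$ can be chosen so that, for $y\in\Gamma$, the elements of $\varphi(M(y))$ do not all agree on $L$.* □

**Lemma 6.3** *Let $k\ge1$. Suppose that $k<j$, or that $E=\mathbb R^m$, $k\le m$ and $\mathcal H^{m-k}(T)=0$. Let $B$ be a $k$-dimensional ball or simplex, $\psi_0:B\to D$ continuous, and $Q\subset B$ a closed, possibly empty, set with $\psi_0(Q)\cap T=\emptyset$. Then $\psi_0$ is a uniform limit of continuous maps $\psi:B\to D\setminus T$ which agree with it on $Q$.* □

**Lemma 6.4** *For $k$ as in lemma 6.3, every continuous $\sigma:S^{k-1}\to\{f_y<a\}$ extends to a continuous map $B^k\to\{f_y<a\}$.* □

**Lemma 6.5** *Let $y_0$ be a Tie with $\dim M(y_0)<\infty$. Let $G$ be a face of $\operatorname{conv}\varphi(M(y_0))$ of least positive dimension, possibly the whole set, and let $S=M(y_0)\cap\varphi^{-1}(G)$. Then $\varphi$ maps $S$ homeomorphically onto the relative boundary of $G$. Moreover, there is an open $U\supset S$ which retracts onto $S$ and satisfies*

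$$S\subset\{f_y<a\}\subset\{f_y\le a\}\subset U\tag{6.1}$$

*for all $(y,a)$ in a nonempty open subset of $D\times\mathbb R$.* □

### 6.1 Proofs for section 1

**Proof of theorem 1.1.** If $j\ge2$, theorem 3.1 gives (ii), and (3.1) with $\theta\downarrow0$ gives (i).

Suppose now that $M(y)=\{x,x'\}$ with $x\neq x'$, and put $a=\min f_y+\varepsilon$. For small $\varepsilon>0$ the set $\{f_y\le a\}$ is a disjoint union of compact sets $K\ni x$ and $K'\ni x'$. So (ii) fails.

For $t\in(0,1)$ the data $y'=(1-t)y+t\tau(x')$ have $M(y')=\{x'\}$. Fix $t$ so small that $|f_{y'}-f_y|<\varepsilon/3$ on $K$. Let $\ell$ be $f_{y'}$, or any continuous function close enough to it on $K\cup K'$. A minimizer $w$ of $\ell$ on $K$ has $f_y(w)<a$, so it lies in the open set $\{f_y<a\}\setminus K'\subset K$. Also $\ell(x')<\ell(w)$. Thus $w$ is a spurious local minimizer of $\ell$, and (i) fails. □

**Proof of theorem 1.2.** If $F$ is convex then (i)–(iii) hold. Otherwise theorems 1.1 and 2.1 show that each of them is equivalent to $j\ge2$.

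By theorem 2 of [11], the two sides of the identity in (iv) differ by $\sigma^2\int\rho\,d\nu$. Here $\rho>0$ is the density of $Y$, and $\nu\ge0$ is the singular part of the distributional Laplacian of $V$. The distributional Hessian of $V$ is a positive semidefinite matrix of measures, so it is absolutely continuous exactly when $\nu=0$. Since $\operatorname{pr}=\nabla V$ almost everywhere, (iii) and (iv) are equivalent. □

### 6.2 Proofs for section 2

**Proof of theorem 2.1.** Item (a) follows from theorem 3.1(c). If $\dim M(y)=j$, then $M(y)$ bounds a convex body in its affine hull and is contained in a round sphere of that hull. It is therefore the whole sphere, and (b) holds.

Let $1\le q<j$. By (2.4), $\lambda\in L^q_{\rm loc}$. By (2.1) and (2.3), for almost every $z$ the quotients $(\operatorname{pr}(z+tb)-\operatorname{pr}(z))/t$ converge to $A(z)b$ and are bounded by $2\lambda(z)|b|$. Dominated convergence shows that $A$ is the weak derivative of $\operatorname{pr}$. Hence $\operatorname{pr}\in W^{1,q}_{\rm loc}$.

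It remains to exclude $\operatorname{pr}\in W^{1,j}_{\rm loc}$, so suppose this holds. By (a), one of the $j$-thin sets $\Gamma$ of lemma 6.2 has positive $\mathcal H^{m-j}$ outer measure, and so does its projection on $L^\perp$. The restriction of $V$ to almost every translate of $L$ is in $W^{2,j}_{\rm loc}$. We may therefore choose $y\in\Gamma$ such that $v=V|_{y+L}$ is in $W^{2,j}_{\rm loc}$.

By lemma 6.2, $v$ has subgradients $\xi\ne\xi'$ at $y$. For unit vectors $s\in L$ and $r>0$, monotonicity gives

$$\langle\nabla v(y+rs)-\nabla v(y-rs),s\rangle\ge\langle\xi-\xi',s\rangle$$

wherever the gradients exist. If $j=1$ this contradicts the absolute continuity of $v'$. If $j\ge2$, the essential oscillation of $\nabla v$ is at least some $\delta>0$ on almost every sphere $S_r\subset y+L$ centered at $y$. Morrey's inequality on these $(j-1)$-dimensional spheres gives $\delta^j\le Cr\int_{S_r}|\nabla^2v|^j$. Dividing by $r$ and integrating near $r=0$ contradicts $v\in W^{2,j}_{\rm loc}$. □

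**Proof of corollary 2.1.** Theorem 2.1(b) forces $j=1$, and theorems 1.1 and 1.2 apply. □

**Proof of theorem 2.2.** Put $x=\operatorname{pr}(z)$ and $e(w)=f_z(w)-f_z(x)$. Since $f_y$ is affine in $y$,

$$(\theta-1)\big(f_{y_\theta}(w)-f_{y_\theta}(x)\big)=\theta e(w)-\tfrac12|w-x|^2.\tag{6.2}$$

Lemma 2.1 with $\theta\downarrow\lambda(z)$ yields $|w-x|^2\le2\lambda(z)e(w)$ for all $w\in F$. If $w\in M(y)$ then $e(w)\le\langle w-x,y-z\rangle$, and (2.3) follows.

For (2.4) note that $m\ge j\ge2$, and assume $\Lambda>2m$, the other case being trivial. Let $B$ be the ball, $r$ its radius, and $X$ the set of regular $z\in B$ with $\lambda(z)\ge\Lambda$. For $0<t<1$ define

$$R_t(z)=tz+(1-t)\operatorname{pr}(z).$$

Then $M(R_t(z))=\{\operatorname{pr}(z)\}$, so $R_t$ is injective on $X$.

Suppose $R_t(z)=R_{t'}(z')$ with $z,z'\in X$ and $t<t'$. Then $z$ and $z'$ have the same projection $x$, and $z=(\theta z'-x)/(\theta-1)$ for $\theta=t'/(t'-t)$. Lemma 2.1 gives $\Lambda\le\theta<1/(t'-t)$. So the sets $R_t(X)$ are disjoint for values of $t$ spaced $1/\Lambda$ apart. The interval $[1-1/m,\,1-1/(2m)]$ contains at least $\Lambda/(2m)$ such values.

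For these $t$ the derivative of $R_t$ is $tI+(1-t)A(z)$. All its eigenvalues are at least $1-1/m$, and by lemma 2.1 at least $j-1$ of them are at least $\Lambda/(2m)$. Its determinant is thus at least $\frac14(\Lambda/(2m))^{j-1}$. By (2.3), $R_t$ is Lipschitz on each set $X\cap\{\lambda\le n\}$, so the area formula applies. Finally $|R_t(z)-z|\le r/m$, because the center of $B$ is in $F$. Comparing volumes,

$$\tfrac14\big(\Lambda/(2m)\big)^j\,|X|\le(1+1/m)^m|B|\le\tfrac{11}{4}|B|.\qquad\square$$

**Proof of lemma 2.1.** Keep the notation $e(w)$. The inequality $f_{z+b}(w)\ge-V(z+b)$ and (2.2) give

$$e(w)\ge\langle w-x,b\rangle-\tfrac12\langle Ab,b\rangle+o(|b|^2),\tag{6.3}$$

with a remainder independent of $w$, and with equality if $w\in M(z+b)$. For such $w$, (2.1) shows that the right side of (6.2) is

$$\tfrac12\big(\theta\langle Ab,b\rangle-|Ab|^2\big)+o(|b|^2).\tag{6.4}$$

If $\theta<\|A\|$, this is negative for a short leading eigenvector $b$. So $x\notin M(y_\theta)$.

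Conversely, suppose $x\notin M(y_\theta)$. We claim that at least $j-1$ eigenvalues of $A$ exceed $\theta$. Increasing $\theta$ slightly, we may assume it is not an eigenvalue. Let $W$ be spanned by the eigenvectors with eigenvalue above $\theta$, and suppose that $i=\dim W\le j-2$. Let $\pi(w)$ be the orthogonal projection of $w-x$ on $W$.

Choose $\theta_0\in(0,\theta)$ above the remaining eigenvalues. If $\pi(w)=0$, then (6.3) with $b=(w-x)/\theta_0$ gives

$$e(w)\ge\frac{|w-x|^2}{2\theta_0}+o(|w-x|^2).$$

By (6.2), condition (i) of definition 3.2 holds for $f_{y_\theta}$ near $x$.

Let $i\ge1$ and let $r>0$ be small. For $b\in W$ with $|b|\le r$, the set $M(z+b)$ lies in any prescribed open neighborhood of $x$. If $|b|=r$, then (6.4) and (2.1) show that its points satisfy

$$f_{y_\theta}(w)<f_{y_\theta}(x)\quad\text{and}\quad\langle\pi(w),b\rangle>0.$$

By lemma 6.1 these properties persist for $M(\psi(b))$ when $\psi$ is uniformly close to $b\mapsto z+b$. Lemma 6.3 provides such a $\psi$ avoiding $T$. Then $\sigma=M\circ\psi$ is continuous and $\pi\circ\sigma$ has degree one.

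Thus $x$ is an $i$-Saddle, which contradicts lemma 3.1 and proves the claim. Since $j\ge2$, the claim gives $\theta<\lambda(z)$. If $\lambda(z)>1$, letting $\theta\uparrow\lambda(z)$ in the claim gives the multiplicity. □

### 6.3 Proofs for section 3

**Proof of theorem 3.1.** The first assertion follows from lemma 6.4.

Let $\dim M(y_0)=j<\infty$ and apply lemma 6.5. The set $S$ is a sphere of dimension $\dim G-1$. It cannot be contracted in the level set in (6.1), because $U$ retracts onto it. The first assertion then forces $\dim G\ge j$. So $G=\operatorname{conv}\varphi(M(y_0))$, which proves (a) and (b).

Lemma 6.2 writes $T$ as a countable union of $j$-thin sets. If $E=\mathbb R^m$ and $\mathcal H^{m-j}(T)=0$, lemma 6.4 with $k=j$ would contract $S$. This proves (c). □

**Proof of theorem 3.2.** Put $\kappa=(f_y(x)-f_y(z))/\Delta(x,z)>0$. The set

$$K=\{w:\ f_y(w)+\kappa\Delta(x,w)\le f_y(x)\}$$

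contains $x$ and $z$. It has the form $\{f_{y'}\le a\}$ with $y'=(y+\kappa\tau(x))/(1+\kappa)\in D$. It is the decreasing intersection of the compact connected sets $\overline{\{f_{y'}<a+1/n\}}$, so it is connected. Hence some $w\in K$ has $\Delta(x,w)=\theta\Delta(x,z)$, and this $w$ satisfies (3.1). The rate follows by taking $x=x_k$ and $\theta=\delta/R$. □

**Proof of lemma 3.1.** Write $f=f_y$ and suppose $i\le j-2$. Take an open $N'\ni x$ with $\overline{N'}\subset N$, and let $Z=\{w\in\overline{N'}:\pi(w)=0\}$. On the closed set $Z\setminus N'$ we have $f>f(x)$. By compactness of the level sets, $f\ge f(x)+\varepsilon$ there for some $\varepsilon>0$. The nonempty sets $U_+=\{f<f(x)+\varepsilon\}$ and $U_-=\{f<f(x)\}$ are $i$-connected, and

$$Z\cap U_+\subset N',\qquad Z\cap U_-=\emptyset.$$

If $i=0$, then $Z\cap U_+=N'\cap U_+$ is open and closed in $U_+$, contains $x$ and misses $U_-$. This is impossible.

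If $i\ge1$, take $\sigma$ as in definition 3.2 with image in $N'\cap U_+$. Its boundary values extend to a map $\sigma':B^i\to U_-$. Since $U_+$ is $i$-connected, there is a homotopy $\sigma_t$ in $U_+$ from $\sigma$ to $\sigma'$ which is fixed on $\partial B^i$. The map $(b,t)\mapsto\pi(\sigma_t(b))$ is defined on the relatively open set where $b\in\operatorname{int}B^i$ and $\sigma_t(b)\in N'$. Its zero set there is $\{(b,t):\sigma_t(b)\in Z\}$, which is compact. So its degree does not depend on $t$. But the degree is nonzero at $t=0$, and there are no zeros at $t=1$. □

**Proof of lemma 6.1.** $V$ is finite, convex and lower semicontinuous on an open convex subset of a Banach space, hence continuous. For $y'$ near $y$,

$$f_y=2f_{y'}-f_{2y'-y}\le2f_{y'}+V(2y'-y).$$

So $f_y(x_n)$ is bounded above and $x_n$ has a convergent subsequence. The other claims follow from the joint continuity of $f_y(x)$. □

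**Proof of lemma 6.2.** We give the argument for completeness, see [2], [26]. Fix a countable dense subset of $E$. If $\dim M(y)\ge k$, this subset contains linearly independent $e_1,\dots,e_k$ with the following property: for $\Phi=(\langle\varphi,e_l\rangle)_{l\le k}$, the set $\operatorname{conv}\Phi(M(y))\subset\mathbb R^k$ contains a closed ball with rational center and rational radius $\delta>0$. Also $\|\varphi\|\le n$ on $M(y)$ for some integer $n$.

There are countably many choices of the vectors, the ball and $n$. Let $\Gamma$ be the set of all $y$ which admit a given choice, and let $L$ be the span of the $e_l$. For $y,y'\in\Gamma$ write $y-y'=\sum\beta_le_l+r$ with $\|r\|=\operatorname{dist}(y-y',L)$. The common ball lets us choose $x\in M(y)$ and $x'\in M(y')$ with $\langle\Phi(x)-\Phi(x'),\beta\rangle\le-2\delta|\beta|$. Optimality of $x$ and $x'$ gives

$$0\le\langle\varphi(x)-\varphi(x'),y-y'\rangle\le-2\delta|\beta|+2n\|r\|.$$

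Hence $\|y-y'\|\le C\|r\|$. The last claim holds because $\Phi$ is not constant on $M(y)$. □

**Proof of lemma 6.3.** Call a closed set $\Gamma\subset E$ *avoidable* if, for every piecewise affine $u:B\to E$, there are arbitrarily small $v$ with $(u(B)+v)\cap\Gamma=\emptyset$. We first cover $T$ by countably many avoidable sets.

If $k<j$, use the closures of the $(k+1)$-thin sets of lemma 6.2. If $u(b)+v$ and $u(b')+v'$ lie in such a set, with $v,v'\in L$, then $\|v-v'\|\le(C+1)\|u(b)-u(b')\|$. The bad $v\in L$ thus form a Lipschitz image of a subset of $\mathbb R^k$, which is null in $L$.

In the other case, the sets $\{y:\operatorname{diam}M(y)\ge1/n\}$ are closed in $D$ by lemma 6.1. So $T$ is a countable union of compact sets $\Gamma$ with $\mathcal H^{m-k}(\Gamma)=0$. The bad $v$ lie in finitely many sets $\Gamma+P$, where $P$ is an affine $k$-plane. These sets are Lebesgue null by Fubini's theorem.

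Now consider the complete metric space of continuous $\psi:B\to E$ which equal $\psi_0$ on $Q$. Write $B\setminus Q$ as a countable union of compact sets $K$. For each $K$ and each avoidable $\Gamma$, the condition $\psi(K)\cap\Gamma=\emptyset$ is open. It is also dense: replace $\psi$ by $\psi+\chi\,(u+v-\psi)$, where $u$ is a piecewise affine approximation of $\psi$ and the continuous $\chi:B\to[0,1]$ equals 1 on $K$ and 0 on $Q$. By Baire's theorem the maps avoiding $T$ are dense. Those close to $\psi_0$ take values in $D$. □

**Proof of lemma 6.4.** For $s\in S^{k-1}$ and $r\in[0,1]$ put

$$\psi_0(rs)=r\,\tau(\sigma(s))+(1-r)y.$$

If $w\in M(\psi_0(rs))$, comparison with $\sigma(s)$ gives

$$r\,\Delta(\sigma(s),w)+(1-r)\big(f_y(w)-f_y(\sigma(s))\big)\le0.$$

Thus $f_y(w)\le f_y(\sigma(s))$ if $r<1$, and $w=\sigma(s)$ if $r=1$. So $\psi_0$ maps $B^k$ into the open set $\{y':M(y')\subset\{f_y<a\}\}$, and it avoids $T$ on the sphere. Lemma 6.3 gives a map $\psi$ into the same open set, with the same boundary values, which avoids $T$ everywhere. The required extension is $M\circ\psi$. □

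**Proof of lemma 6.5.** Each point of the relative boundary $\partial G$ lies in a face of smaller dimension, so it is an extreme point. Points of the relative interior are not extreme. By (1.2) and compactness, $\varphi:S\to\partial G$ is a homeomorphism.

Let $\Pi$ be a continuous affine projection of $E^*$ onto the affine hull of $G$, and let $o$ be in the relative interior of $G$. Radial projection from $o$ shows that $U=\{x:\Pi\varphi(x)\ne o\}$ retracts onto $S$.

Let $K=M(y_0)\setminus U$. Since $G$ is a face, it is disjoint from the compact set $\operatorname{conv}\varphi(K)$. Both lie in a finite dimensional subspace of $E^*$. So there are $e\in E$ and $\alpha\in\mathbb R$ with $\langle\varphi,e\rangle>\alpha$ on $S$ and $\langle\varphi,e\rangle<\alpha$ on $K$. For small $\varepsilon>0$ put

$$y=y_0+\varepsilon e,\qquad a=\min f_{y_0}-\varepsilon\alpha.$$

Then $S\subset\{f_y<a\}$, and $\langle\varphi,e\rangle\ge\alpha$ on $\{f_y\le a\}$. Suppose these last sets contained points outside $U$ for a sequence $\varepsilon\downarrow0$. By lemma 6.1 those points would cluster at some $x\in K$ with $\langle\varphi(x),e\rangle\ge\alpha$, which is impossible. So (6.1) holds for small $\varepsilon$. It persists for nearby $(y,a)$ by lemma 6.1 and the compactness of $S$. □

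### 6.4 Proofs for section 4

A KKT point is *nondegenerate* if $H$ is nonsingular and the multipliers of the active inequalities are positive. We use the following theorem of Morse theory [12, chapter 3]. Suppose the active gradients are linearly independent everywhere, $\{f\le a\}$ is compact, and all its KKT points are nondegenerate and have $f<a$. Then $\{f\le a\}$ has the homotopy type of a cell complex with one $i$-cell for each KKT point of index $i$ in it.

**Proof of theorem 4.1.** First let $x$ be nondegenerate, of index $i$. Near $x$ there are coordinates $(u,v,s)$ on $F$, where $u\in\mathbb R^i$ and $s\ge0$ lists the slacks of the active inequalities, such that

$$f_y-f_y(x)=-|u|^2+|v|^2+\langle\beta,s\rangle+o(|u|^2+|v|^2+|s|).$$

Here $\beta>0$ is the vector of multipliers. Taking $\pi=u$ and $\sigma(b)=(rb,0,0)$ with $r$ small shows that $x$ is an $i$-Saddle. By lemma 3.1, $i\ge j-1$.

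In general, choose $e\in E$ such that $\nabla\langle\varphi,e\rangle(x)$ is the sum of the gradients of the active inequalities. For small $\varepsilon>0$, the point $x$ is a KKT point of $f_{y+\varepsilon e}$ with positive inequality multipliers, and its Hessian $H_\varepsilon$ tends to $H$.

Take $\kappa'\in(0,\kappa)$ such that $H+\kappa'I(x)$ is nonsingular on the domain of $H$. This excludes finitely many values. Put

$$y'=\frac{y+\varepsilon e+\kappa'\tau(x)}{1+\kappa'}.$$

For small $\varepsilon$, the point $x$ is a nondegenerate KKT point of $f_{y'}$ with Hessian $(H_\varepsilon+\kappa'I(x))/(1+\kappa')$, and $f_{y'}(z)<f_{y'}(x)$. Therefore $H+\kappa'I(x)$ has at least $j-1$ negative eigenvalues. Letting $\kappa'\uparrow\kappa$ proves the first part.

For the converse, let $j<\infty$. By lemma 6.5 and the proof of theorem 3.1, the set $\{f_y\le a\}$ retracts onto a $(j-1)$-sphere for a nonempty open set of pairs $(y,a)$.

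The pairs which satisfy the hypotheses of the quoted theorem are dense. This follows from the transversality theorem, applied to each set of active constraints, since by definition 4.1(ii) finitely many directions in $E$ produce all gradients over a compact part of $F$. These pairs also form an open set, by lemma 6.1 and linear independence. Moreover $T$ has empty interior, since $M((1-t)y+t\tau(x))=\{x\}$ for $x\in M(y)$ and $0<t\le1$.

We may thus choose $(y,a)$ with all these properties and $y\notin T$. If every KKT point outside $M(y)$ had index at least $j$, the complex would have one 0-cell and no other cell of dimension below $j$. It would be $(j-1)$-connected and could not retract onto a $(j-1)$-sphere. So some such point has index at most $j-1$, and by the first part exactly $j-1$. □

**Proof of corollary 4.1.** The three equivalences follow from theorem 4.1. Let $j=\infty$ and let $x$ be a KKT point of $f_y$. For small $t>0$ it is also a KKT point for the data $(1+t)y-t\tau(x)$, and hence a global minimizer for them. The second order necessary condition gives $(1+t)H\ge tI(x)$. □

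### 6.5 Proofs for section 5

**Proof of theorem 5.1.** The implications (iv) ⇒ (iii) ⇒ (ii) ⇒ (i) are immediate. Assume (i) and fix $x_0\ne x_1$.

We first construct, for each $N\ge2$, a chain $w_0=x_0,w_1,\dots,w_N=x_1$ such that $i\mapsto f_y(w_i)$ is convex for all $y\in D$. The case $N=2$ is close to Ricceri's minimax theorem [20].

Fix $y_0\in D$. Take $y_1,\dots,y_n\in D$ and $\varepsilon>0$. Let $\Sigma$ be the simplex of weights $\alpha=(\alpha_0,\dots,\alpha_n)$, and put $\psi_0(\alpha)=\sum\alpha_ly_l$. Lemmas 6.3 and 6.1 give a continuous map $w=M\circ\psi:\Sigma\to F$ with

$$f_{\psi_0(\alpha)}(w(\alpha))\le\min f_{\psi_0(\alpha)}+\varepsilon.$$

For $(\alpha^1,\dots,\alpha^{N-1})\in\Sigma^{N-1}$ and $0<i<N$, put $w_i=w(\alpha^i)$ and

$$d^i_l=f_{y_l}(w_i)-\tfrac12\big(f_{y_l}(w_{i-1})+f_{y_l}(w_{i+1})\big).$$

Then $\langle\alpha^i,d^i\rangle\le\varepsilon$. By Brouwer's theorem, the map which replaces each $\alpha^i$ by the projection of $\alpha^i+d^i$ on $\Sigma$ has a fixed point. There $\alpha^i$ maximizes $\langle\cdot,d^i\rangle$ on $\Sigma$, so $d^i_l\le\varepsilon$ for all $i$ and $l$.

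For any chain satisfying these inequalities, $i\mapsto f_{y_0}(w_i)-\varepsilon i(N-i)$ is convex. Hence $f_{y_0}(w_i)\le a+\varepsilon N^2$, where $a=\max\{f_{y_0}(x_0),f_{y_0}(x_1)\}$. Such chains thus form a nonempty compact set. As $\varepsilon$ and $y_1,\dots,y_n$ vary, these sets have the finite intersection property. A chain in their intersection is as required, and it lies in the compact set $K=\{f_{y_0}\le a\}$.

Taking $N=2^k$ and a diagonal subsequence, we obtain a map $\gamma$ from the dyadic points of $[0,1]$ to $K$ such that every $f_y\circ\gamma$ is convex. Let dyadic points $t_k$ tend to $t$, and let $w$ be a cluster point of $\gamma(t_k)$.

If $0<t<1$, each $f_y\circ\gamma$ is Lipschitz near $t$, so $f_y(w)$ depends only on $t$ and $y$. The functions $f_y$ separate points by definition 1.1(ii), so $w$ depends only on $t$. If $t=0$, convexity gives $f_{\tau(x_0)}(w)\le f_{\tau(x_0)}(x_0)$, so $w=x_0$. The case $t=1$ is the same. Thus $\gamma$ extends continuously to $[0,1]$, and all $f_y\circ\gamma$ are convex.

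Finally, suppose $f_y\circ\gamma$ is affine on $[s,t]$ with $s<t$, and let $w=\gamma((s+t)/2)$. The affine function

$$y'\mapsto f_{y'}(\gamma(s))+f_{y'}(\gamma(t))-2f_{y'}(w)$$

is nonnegative on the open set $D$ and vanishes at $y$, so it vanishes identically. Taking $y'=\tau(w)$ gives $\gamma(s)=\gamma(t)=w$. Each convex function $f_{y'}\circ\gamma$ then has the same value at three points, and this value is its minimum. Taking $y'=\tau(x_0)$ and $y'=\tau(x_1)$ yields $x_0=w=x_1$, a contradiction. □

**Proof of theorem 5.2.** If $K\subset F$ is compact, so is $\{\log p_x:x\in K\}\subset C(\Omega)$. Weak convergence of probability measures therefore makes the averages of $-\log p_x$ converge uniformly on $K$. Since $\mu$ has full support, every empirical measure is a weak limit of probability measures $q_k\mu$ with $q_k\in D$.

If $j=1$, let $q$ be the data $y'$ in the proof of theorem 1.1, scaled to have integral one. The empirical measures of draws from $q$ almost surely converge weakly to $q\mu$. The statement about $\ell$ in that proof gives (a).

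Let $j\ge2$, and let $\ell$ be the average negative log-likelihood of a finite sample. Suppose $\ell(z)<\ell(x)$. Apply (3.1) to approximating densities $q_k$, and pass to a limit in the compact set $\{w:\Delta(x,w)=\theta\Delta(x,z)\}$. This gives a point $w$ of that set with

$$\ell(w)\le(1-\theta)\ell(x)+\theta\ell(z)<\ell(x).$$

As $\theta\downarrow0$ we have $w\to x$, so $x$ is not a local minimizer of $\ell$.

The sphere in (b) comes from theorem 3.1(b). The curve in (c) comes from theorem 5.1, on letting $q_k\mu$ tend to the point mass at $\omega$. □
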